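# On the cost of learning a global copula in multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Conditional label dependence can be modeled by combining label-wise probabilities with a single copula shared by all instances. The copula is usually taken from a small parametric family. We ask what it costs to leave it unrestricted when the number $m$ of labels is large. For the subset 0/1, Jaccard and F-measure losses, the minimax regret after $n$ examples is at most of order $(m/n)^{1/4}$, and this is exact up to constants when $n\ge m$ is polynomial in $m$. The rate changes at $m\approx\log n$: the exponent $1/3$ familiar from fixed dimension holds below this scale and gives way to $1/4$ above it. Any bounded loss specified in advance can be learned from polynomially many examples, whereas one estimate of the joint distribution that serves every loss needs exponentially many. We also treat unknown marginals and, under a standard hardness conjecture, show that efficient learners cannot attain the optimal rate.

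**Keywords** Multi-label classification · Label dependence · Copulas · Minimax regret

## 1 Introduction

In multi-label classification (MLC), the probabilities of the individual labels determine the best prediction for the Hamming loss, but not for the subset 0/1, Jaccard or F-measure loss. Dembczyński et al. (2012) distinguish three tasks: predicting individual labels, minimizing a non-decomposable loss, and estimating the conditional joint distribution. For the last one, they suggest estimating the marginals first and then fitting a copula (their Sect. 4.3). They name two limitations of existing methods of this kind: the copula is parametric, and it is the same for all instances.

This paper asks whether the second assumption makes the first unnecessary. *If the copula is global but otherwise arbitrary, how many examples does it take to exploit label dependence?* There are reasons to expect an exponential answer:

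- The copula determines $2^m$ probabilities at every instance, and these vary from one instance to another.
- A draw from the copula is never observed. An example only reveals an orthant that contains it.
- The bounds known for closely related nonparametric problems involve factors $(\log n)^{\Theta(m)}$ and constants that depend on $m$ (Gao and Wellner 2013; Fang et al. 2021).

It turns out that the answer is zero, polynomial or exponential, according to which of the three tasks is meant.

The model is introduced in Sect. 2. In Sect. 3, we determine the minimax rate for the three common non-decomposable losses. Section 4 treats arbitrary losses and joint distribution estimation, and Sect. 5 treats unknown marginals and computation. Earlier work and the origins of our tools are discussed in Sect. 6. Longer proofs are in the Appendix.

## 2 Multi-label classification with a global copula

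We identify $\mathbf y\in\mathcal Y=\{0,1\}^m$ with a subset of $[m]=\{1,\dots,m\}$, and write $p_i(\mathbf x)=\mathbf P(Y_i=1\mid\mathbf x)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\log$ is the natural logarithm.

**Definition 1** A distribution has a *global copula* if there is a random vector $\mathbf U\in[0,1]^m$ with uniform coordinates, independent of $\mathbf X$, such that
$$\mathbf Y=\mathbf y(\mathbf U,\mathbf X),\qquad y_i(\mathbf u,\mathbf x)=[\![u_i\le p_i(\mathbf x)]\!].$$

By the theorem of Sklar (1959), such a representation exists for each single $\mathbf x$. The assumption is only that the law $C$ of $\mathbf U$ does not depend on $\mathbf x$.

A loss is a function $L:\mathcal Y\times\mathcal Y\to[0,1]$. We call it *standard* if $L=1-s$, where $s$ is one of
$$s_0(\mathbf y,\mathbf a)=[\![\mathbf y=\mathbf a]\!],\qquad s_J(\mathbf y,\mathbf a)=\frac{|\mathbf y\cap\mathbf a|}{|\mathbf y\cup\mathbf a|},\qquad s_F(\mathbf y,\mathbf a)=\frac{2|\mathbf y\cap\mathbf a|}{|\mathbf y|+|\mathbf a|},$$
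with $s(\emptyset,\emptyset)=1$. The regret of a classifier is its risk minus the Bayes risk.

To isolate the cost of dependence, we assume until Sect. 5 that the marginals are known. An instance can then be identified with its vector of marginals. For learners that receive $n$ independent examples, the minimax regret is
$$R_L(m,n)=\inf_{\text{learner}}\ \sup_{\mathbf P(\mathbf X),\,C}\ \mathbb E[\text{regret}].$$

Two elementary facts will be used throughout.

**Lemma 1** *For each standard loss, there are unit vectors $\phi(\mathbf y)$ with $s(\mathbf y,\mathbf a)=\langle\phi(\mathbf y),\phi(\mathbf a)\rangle$. Let $\mu(\mathbf x)=\mathbb E[\phi(\mathbf Y)\mid\mathbf x]$. For any vector $\hat\mu$, a prediction maximizing $\langle\hat\mu,\phi(\mathbf a)\rangle$ has regret at most $\sqrt2\,\|\hat\mu-\mu(\mathbf x)\|$ at $\mathbf x$.*

*Proof* We check positive semidefiniteness, which is clear for $s_0$. Let $\psi_\pi(\mathbf y)$ be the first element of $\mathbf y$ in a uniformly random order $\pi$ of the labels, with $\psi_\pi(\emptyset)=0$. Then (Broder 1997)
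$$s_J(\mathbf y,\mathbf a)=\mathbb E_\pi[\![\psi_\pi(\mathbf y)=\psi_\pi(\mathbf a)]\!].\tag{1}$$
Also, $s_F(\mathbf y,\mathbf a)=[\![\mathbf y=\mathbf a=\emptyset]\!]+2\int_0^\infty\langle e^{-t|\mathbf y|}\mathbf y,e^{-t|\mathbf a|}\mathbf a\rangle\,dt$.

If $\hat{\mathbf a}$ is the prediction and $\mathbf a^*$ is optimal, the regret is at most $\langle\mu(\mathbf x)-\hat\mu,\phi(\mathbf a^*)-\phi(\hat{\mathbf a})\rangle$. The second vector has norm at most $\sqrt2$ because $s\ge0$. □

**Lemma 2** *Let $\mathbf Z\in\{0,1\}^m$ be any random vector independent of $\mathbf X$. Suppose that each instance declares some labels active, for which $Y_i=Z_i$, and fixes each other label at $0$ or $1$. Then the distribution has a global copula.*

*Proof* Let $\tau_i=\mathbf P(Z_i=1)$. Draw $U_i$ uniformly from $(0,\tau_i)$ if $Z_i=1$, and from $(\tau_i,1)$ otherwise. Since $p_i(\mathbf x)\in\{0,\tau_i,1\}$, Definition 1 is satisfied. □

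## 3 Minimization of the standard losses

### 3.1 Upper bounds

The first bound is polynomial in the number of labels. It is attained by a least-squares fit of $\mu$.

**Proposition 1** *For every standard loss and all $m,n$,*
$$R_L(m,n)\lesssim(m/n)^{1/4}.$$

The second bound has a better exponent. Its dependence on $m$ is mild enough for all $m=o(\log n)$, a range that a factor $(\log n)^{\Theta(m)}$ would not cover.

**Proposition 2** *Let $n\ge2$, $h=\lceil\log_2(n+1)\rceil$ and $B=\sum_{i=0}^m\binom hi$. For every loss,*
$$R_L(m,n)\lesssim 2^m\sqrt{B\log n}\;n^{-1/3}.$$

Both proofs are given in the Appendix.

### 3.2 Lower bounds

The main step is to show that one copula can store many independent weak signals, each visible at just one instance.

Arrange labels in $k\ge2$ groups, the first of size $N$ and the others of size $G$. An instance $\mathbf x=(i,q)\in[N]\times[G]^{k-1}$ activates one label from each group and fixes the others at $0$. Let $S_{\mathbf x}$ be its set of active labels.

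**Lemma 3** *Let $K$ be a positive integer with $K^3\le G^{k-1}$, and let $\gamma=1/(2\sqrt K)$. There is a set $\mathcal Q$ of $NK$ instances with the following property. For every $\sigma\in\{\pm1\}^{\mathcal Q}$, there is a vector $\mathbf Z$ of fair bits such that*
$$\mathbf P(\mathbf Z\cap S_{\mathbf x}=\mathbf y)=2^{-k}\bigl(1+\gamma\sigma_{\mathbf x}(-1)^{|\mathbf y|}\bigr)\qquad(\mathbf x\in\mathcal Q,\ \mathbf y\subseteq S_{\mathbf x}).\tag{2}$$

*Proof* For $2\le l\le k$ and $j\in[G]$, take independent fair signs $\xi_{l,j}$. For $q=(q_2,\dots,q_k)$, put $W_q=\prod_{l\ge2}\xi_{l,q_l}$. These are $G^{k-1}$ distinct orthonormal characters.

Choose a set $Q$ of $K$ indices greedily, so that no new character is a product of three earlier ones, with repetitions allowed. Fewer than $K^3$ candidates are excluded at each step. A product of four chosen characters then has mean zero unless its indices pair up. Thus $T=\sum_{q\in Q}b_qW_q$ satisfies $\mathbb ET^2=\|b\|^2$ and $\mathbb ET^4\le3\|b\|^4$. By Hölder's inequality, $\mathbb E|T|\ge\|b\|/\sqrt3$.

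Consider the compact convex set
$$\bigl\{(\mathbb E[gW_q])_{q\in Q}:\ g=g(\xi),\ |g|\le1\bigr\}.$$
Its support function at $b$ is $\mathbb E|T|$, so it contains the ball of radius $1/\sqrt3$ around the origin. Put $\mathcal Q=[N]\times Q$. For each $i$, the vector $(\gamma\sigma_{i,q})_{q\in Q}$ has norm $1/2$, and so is realized by some $g_i$. Draw a sign $\xi_{1,i}$ with conditional mean $g_i$. Then $\mathbb E[\xi_{1,i}W_q]=\gamma\sigma_{i,q}$.

Finally, independently of $\xi$, draw signs $\rho_1,\dots,\rho_k$ uniformly subject to $\prod_l\rho_l=1$, and define $(-1)^{Z_{l,j}}=\rho_l\xi_{l,j}$. Each bit is fair. At the instance $(i,q)$, the active signs are uniform given their product, and this product is $\xi_{1,i}W_q$. This proves (2). □

The number of signals grows like $K$, while their strength decreases only like $K^{-1/2}$. Recovering them takes about $NK/\gamma^2\asymp N/\gamma^4$ examples, which explains the exponent $1/4$. The formal statement follows, and its proof is given in the Appendix.

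**Proposition 3** *Let $L$ be standard and $2\le m\le n$.*

1. *If integers $k,G\ge2$ satisfy*
$$(k-1)G\le m/3,\qquad G^{k-1}\ge n^2,\tag{3}$$
*then $R_L(m,n)\gtrsim2^{-k}(m/n)^{1/4}$.*
2. *In all cases, $R_L(m,n)\gtrsim n^{-1/3}$.*

### 3.3 The transition at logarithmically many labels

**Theorem 1** *Let $L$ be the subset 0/1, Jaccard or F-measure loss, and let $2\le m\le n$.*

1. *For each $b\ge1$ there is $c_b>0$ such that, whenever $n\le m^b$,*
$$c_b\,(m/n)^{1/4}\le R_L(m,n)\lesssim(m/n)^{1/4}.$$
2. *If $n\to\infty$ and $m/\log n\to\infty$, then $R_L(m,n)=(m/n)^{1/4}\,n^{-o(1)}$.*
3. *If $n\to\infty$ and $m/\log n\to0$, then $R_L(m,n)=n^{-1/3+o(1)}$.*

*Proof* Proposition 1 gives the upper bounds in parts 1 and 2.

For the lower bound in part 1, take $k-1=\lceil4b\rceil$ and $G=\lfloor m/(3(k-1))\rfloor$. For large $m$ we have $G\ge\sqrt m$, so (3) holds. Proposition 3(2) covers the finitely many remaining pairs $(m,n)$.

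For part 2, take $G=\lfloor m/(3\log n)\rfloor$ and $k-1=\lceil2\log n/\log G\rceil$. Since $G\to\infty$, we have $k=o(\log n)$. Hence (3) eventually holds and $2^{-k}=n^{-o(1)}$.

In part 3, $2^mB\le(2eh/m)^m=n^{o(1)}$ for large $n$. The claim follows from Propositions 2 and 3(2). □

## 4 The three views revisited

### 4.1 An arbitrary loss specified in advance

The standard losses are special because of Lemma 1. Giving up this structure costs one more factor of $m$ in the sample size, up to a logarithm (the proof is given in the Appendix).

**Theorem 2** *For every loss and $n\ge2$,*
$$R_L(m,n)\lesssim(m^2\log n/n)^{1/4}.$$
*If $n\ge m^2$ and $m\ge18\log_2n$, there is a loss with $R_L(m,n)\gtrsim(m^2/n)^{1/4}$.*

### 4.2 Conditional joint distribution estimation

An estimate of the joint distribution promises that one can train once and choose the loss afterwards. If there is only one instance, this works: by Hoeffding's inequality, plugging in the empirical distribution gives regret $\lesssim\sqrt{m/n}$ for each fixed loss. Under a global copula it fails, despite Theorem 2.

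Call an estimate $\hat{\mathbf P}(\cdot\mid\mathbf x)$ *compatible* if it gives probability one to the known value of every label whose marginal is $0$ or $1$. Any copula placed on top of the known marginals yields a compatible estimate.

**Theorem 3** *Let $n\le2^{m/40}$, and consider any compatible estimator that is not given the loss. There are a distribution with a global copula and a loss with Bayes risk zero such that risk minimization under $\hat{\mathbf P}$ has expected regret $1-o(1)$ as $m\to\infty$.*

The loss in this statement is fixed before the sample is drawn. The proof is given in the Appendix, and Table 1 summarizes the results.

**Table 1** Examples needed for regret $\varepsilon$ with known marginals and an arbitrary global copula. Here $m$ is large and $m^{-b}\le\varepsilon\le\varepsilon_0(b)$, with $b$ fixed.

| View | Loss | Examples |
|---|---|---|
| Individual label | Hamming | $0$ |
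| Joint label | subset 0/1, Jaccard, F-measure | $\Theta(m/\varepsilon^4)$ |
| Joint label | hardest loss known in advance | $m^2/\varepsilon^4$, up to a logarithm |
| Joint distribution | not known during training | $2^{\Omega(m)}$ |

## 5 Unknown marginals and computation

### 5.1 Unknown marginals

Now let
$$Y_i=[\![V_i\le f_i(\mathbf X)]\!],\qquad f_i\in\mathcal F_i,\tag{4}$$
where $\mathbf V\in\mathbb R^m$ is independent of $\mathbf X$ and has an arbitrary unknown law. The scores, the link functions and the copula are thus all unknown.

Assume that, for each $i$, the sets $\{(\mathbf x,\mathbf x'):f(\mathbf x)\ge f(\mathbf x')\}$ with $f\in\mathcal F_i$ form a class of VC dimension at most $d$. We make the usual measurability assumptions. Linear scores on $\mathbb R^d$ qualify, and for them (4) is the multivariate probit model with unrestricted noise in place of Gaussian noise.

**Theorem 4** *Let $\Lambda=1$ for standard losses and $\Lambda=m$ otherwise. In model (4), for $n\ge2$, there is a learner with*
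$$\mathbb E[\text{regret}]\lesssim\Bigl(\frac{md\log n}{n}\Bigr)^{1/2}+\Bigl(\frac{\Lambda m\log n}{n}\Bigr)^{1/4}.$$
*For standard losses and linear scores, both terms are necessary up to logarithms. Precisely, if $b\ge1$, $d\ge8b+5$, $md\le n\le m^b$ and $m\ge m_0(b)$, then the minimax regret is at least $c_b\bigl((md/n)^{1/2}+(m/n)^{1/4}\bigr)$.*

The proof is given in the Appendix. The two costs add: up to logarithms, a standard loss needs $md/\varepsilon^2$ examples for the marginals and $m/\varepsilon^4$ for the dependence.

### 5.2 Computation

The learners above are not claimed to be efficient. An obstacle exists even for the subset 0/1 loss with boundedly many active labels, where inference from a known distribution is easy.

A *noisy $k$-XOR equation* for a secret $\theta\in\{0,1\}^G$ consists of independent uniform indices $i_1,\dots,i_k\in[G]$ and the bit $\theta_{i_1}\oplus\dots\oplus\theta_{i_k}\oplus e$, where $e$ is Bernoulli$(1/4)$. A standard conjecture says that, for fixed $k\ge3$ and $\eta>0$, no polynomial-time test distinguishes $G^{k/2-\eta}$ such equations, with constant advantage, from equations with fair random right-hand sides (cf. Feige 2002; Alekhnovich 2003; Barak and Moitra 2016).

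**Proposition 4** *Let $m=kG$. Suppose a polynomial-time learner with known marginals achieves expected subset 0/1 regret at most $2^{-k}/10$ from $n$ examples under every global copula. Then a polynomial-time test distinguishes the two cases with advantage $1/5$ from $n+1$ equations.*

*Proof* Put $Z_{l,i}=\theta_i\oplus\rho_l$, where the bits $\rho_1,\dots,\rho_k$ are uniform subject to having parity $e$. Let the instance $(i_1,\dots,i_k)$ activate the labels $(l,i_l)$ and fix the others at $0$. Lemma 2 applies. An equation is turned into an example by drawing the active labels uniformly subject to having its right-hand side as their parity.

A prediction whose size has parity different from $\bigoplus_l\theta_{i_l}$ has regret at least $(\frac34-\frac14)2^{1-k}=2^{-k}$. This therefore happens with probability at most $1/10$. Hence the predicted parity matches a fresh right-hand side with probability at least $0.7$. For random right-hand sides the probability is $0.5$. □

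Under the conjecture, regret $\varepsilon=2^{-k}/10$ requires $m^{k/2-o(1)}$ examples in polynomial time, although $O(m/\varepsilon^4)$ suffice statistically. In particular, no learner runs in time polynomial in both $m$ and $1/\varepsilon$.

## 6 Related approaches

*Copulas in MLC.* The multivariate probit model goes back to Ashford and Sowden (1970). Liu (2019) analyzes a copula method for MLC with nonparametric marginals, but keeps the copula parametric.

*Fixed dimension.* With known marginals, our observations are multivariate current status data. Gao and Wellner (2013) prove a Hellinger rate of $n^{-1/3}$, up to logarithms, for maximum likelihood in fixed dimension. Fang et al. (2021) prove squared error $O_m(n^{-2/3}(\log n)^{(2m-1)/3})$ for entirely monotone regression on a lattice, with nearly matching lower bounds. The exponent $1/3$ for fixed $m$ is therefore expected. Theorem 1 locates the dimension at which it ceases to hold for worst-case designs, and gives the rate that replaces it.

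*Convex hulls and tensor completion.* Upper bounds of order $n^{-1/4}$ for convex hulls are classical. The sampling step in Theorem 4 is Maurey's argument (Pisier 1981; Barron 1993). The closest lower bounds concern one-bit matrix and tensor completion (Cai and Zhou 2013; Ghadermarzy et al. 2018). The packing in the latter paper restricts a rank parameter to the order of the side length, which would correspond here to $n\lesssim m^3$. Lemma 3 remains usable up to exponential sample sizes, as is needed to locate the transition. Barak and Moitra (2016) connect tensor completion with random XOR equations.

*Tools.* The fourth-moment step in Lemma 3 is a classical argument for $\Lambda(4)$ sets (Rudin 1960). Hiding everything except a parity by random signs is familiar from secure computation (Feige et al. 1994). Proposition 2 uses the multidimensional divide-and-conquer of Bentley (1980).

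## 7 Conclusions

The results support three conclusions:

- Once the copula is global, no parametric assumption is needed to learn from polynomially many examples.
- The loss has to be known during training. Estimating the joint distribution for an unspecified loss can be exponentially more expensive.
- Under the XOR conjecture, some further restriction is needed for efficient computation.

We have not determined the exponent for standard losses when $m$ is a constant multiple of $\log n$. The factors $n^{o(1)}$ in Theorem 1 and the logarithms in Theorems 2 and 4 also remain unresolved. All our lower bounds are worst-case over the instance distribution.

## Appendix

We use the following facts about $[0,1]$-valued function classes (see Boucheron et al. 2005):

- The expected uniform deviation between empirical and true means is at most twice the expected Rademacher average.
- On $n$ points, the Rademacher average is $\lesssim\sqrt{v/n}$ for a binary class of VC dimension $v$. It is $\lesssim\sqrt{\log(2M)/n}$ for a class with $M$ distinct restrictions to these points.
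- Composition with a 2-Lipschitz function vanishing at zero increases the Rademacher average by at most an absolute factor.

We also use Pinsker's and Fano's inequalities (see Tsybakov 2009).

### Proof of Proposition 1

Put $g_{\mathbf u}(\mathbf x,\mathbf y)=s(\mathbf y(\mathbf u,\mathbf x),\mathbf y)$. We first show that, for every $\ell$,
$$\mathbb E\sup_{\mathbf u}\Bigl|\frac1\ell\sum_{j\le\ell}g_{\mathbf u}(\mathbf X_j,\mathbf Y_j)-\mathbb Eg_{\mathbf u}\Bigr|\lesssim\sqrt{m/\ell}.\tag{5}$$

Fix the sample. For $s_0$, the $j$-th summand indicates whether $\mathbf u$ lies in an axis-parallel box $A_j$. The vectors $([\![\mathbf u\in A_j]\!])_j$ have VC dimension at most $2m$. Indeed, in a shattered family, each box omits a point lying in all the others. It is therefore strictly the most restrictive box on one of the $2m$ sides, and each side has at most one such box.

For $s_J$, the condition $\psi_\pi(\mathbf y(\mathbf u,\mathbf X_j))=\psi_\pi(\mathbf Y_j)$ also defines a box for each fixed $\pi$. By (1) and convexity, the same Rademacher bound holds. Finally, $s_F=2s_J/(1+s_J)$ is a 2-Lipschitz function of $s_J$. This proves (5).

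Now let $\ell=\lceil n/2\rceil$. Keep the first $2\ell-1$ training instances and the labels of the first $\ell$. Call the test instance $\mathbf X_{2\ell}$. For any probability measure $\nu$ on $[0,1]^m$, let $\mu_\nu(\mathbf x)=\int\phi(\mathbf y(\mathbf u,\mathbf x))\,d\nu(\mathbf u)$, so that $\mu=\mu_C$. Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ denote the inner product averaged over the $2\ell$ instances and its norm. Minimize
$$\Phi(\nu)=\|\mu_\nu\|_*^2-\frac2\ell\sum_{j\le\ell}\langle\mu_\nu(\mathbf X_j),\phi(\mathbf Y_j)\rangle.$$
The vector of fitted values ranges over a polytope, on which $\Phi$ is strictly convex. Hence the optimal fitted values $\hat\mu(\mathbf X_j)$ are unique.

We have $\Phi(\nu)=\|\mu_\nu-\mu\|_*^2-\|\mu\|_*^2-2H(\nu)$, where
$$H(\nu)=\frac1\ell\sum_{j\le\ell}\langle\mu_\nu(\mathbf X_j),\phi(\mathbf Y_j)\rangle-\langle\mu_\nu,\mu\rangle_*.$$
Comparing the minimizer with $C$ and using linearity of $H$ gives
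$$\|\hat\mu-\mu\|_*^2\le4\sup_{\mathbf u}|H(\delta_{\mathbf u})|.$$
The first term of $H(\delta_{\mathbf u})$ is an empirical mean of $g_{\mathbf u}$ on $\ell$ examples. The second is the conditional expectation, given the instances, of such a mean on $2\ell$ examples. By (5) and Jensen's inequality, $\mathbb E\|\hat\mu-\mu\|_*^2\lesssim\sqrt{m/n}$.

The last $\ell$ instances enter symmetrically. The expected squared error at the test instance is therefore at most $2\,\mathbb E\|\hat\mu-\mu\|_*^2$. Lemma 1 completes the proof. □

### Proof of Proposition 2

Fix $\mathbf y\in\mathcal Y$. We estimate $f(\mathbf x)=\mathbf P(\mathbf y\mid\mathbf x)$. Let $P$ consist of the $N=n+1$ training and test instances. Attach independent continuous tags to break ties, so that the constructions below depend only on the unordered set $P$.

*Decomposition.* For each $\mathbf u$, the set $\{\mathbf x\in P:\mathbf y(\mathbf u,\mathbf x)=\mathbf y\}$ is defined by one one-sided constraint per coordinate, with directions determined by $\mathbf y$. We construct a family $\mathcal A$ of nonempty subsets of $P$ with two properties:

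- every set of this form is a disjoint union of at most $B$ members;
- every point lies in at most $B$ members.

If $m=0$ or $|P|=1$, take $\mathcal A(P,m)=\{P\}$. Otherwise, sort $P$ so that the $m$-th constraint selects a final segment. Split it into an earlier half $P_0$ and a later half $P_1$, and put
$$\mathcal A(P,m)=\mathcal A(P_0,m)\cup\mathcal A(P_1,m)\cup\mathcal A(P_1,m-1).$$
A final segment either lies within $P_1$ or contains it, and in the latter case the $m$-th constraint is void on $P_1$. Both counts are therefore bounded by the solution of
$$B(m,h)=B(m,h-1)+B(m-1,h-1),\qquad B(0,h)=B(m,0)=1,$$
which is $B$.

Averaging the decompositions over $\mathbf U$ gives $f=\sum_Aw_A\mathbf 1_A$ on $P$, with $0\le w_A\le1$ and $\sum_Aw_A\le B$. Also, $\sum_A|A|\le NB$.

*Rounding.* Round each $w_A$ independently and without bias to an adjacent multiple of $|A|^{-1/2}$. The rounded value is nonzero with probability $\min(1,w_A\sqrt{|A|})$, and $|A|$ times its variance is at most the same quantity. Separating the sets with $|A|>N^{2/3}$ from the others gives
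$$\sum_A\min\bigl(1,w_A\sqrt{|A|}\bigr)\le\frac{NB}{N^{2/3}}+BN^{1/3}=2BN^{1/3}.$$
Put $D=4BN^{1/3}$. Some rounding then has at most $D$ nonzero coefficients and total squared error at most $D$ on $P$.

Let $\mathcal G$ contain all sums of at most $D$ terms $r|A|^{-1/2}\mathbf 1_A$ with $A\in\mathcal A$ and $r\in[N]$, clipped to $[0,1]$. This family does not depend on $C$, and it contains a function with total squared error at most $D$. Since $|\mathcal A|\le NB$ and $B\le2N$, we have $\log|\mathcal G|\lesssim D\log N$.

*Aggregation.* For outcomes and expert predictions in $[0,1]$, exponential weighting has cumulative square loss at most that of the best expert plus $2\log|\mathcal G|$ (Cesa-Bianchi and Lugosi 2006, Sect. 3.3). Apply it to the outcomes $[\![\mathbf Y_j=\mathbf y]\!]$. Given the instances, these are independent with means $f(\mathbf X_j)$. The forecasts $\hat f_j$ thus satisfy
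$$\mathbb E\sum_{j\le N}\bigl(\hat f_j-f(\mathbf X_j)\bigr)^2\lesssim D\log N.$$

Insert the test instance at a uniformly random position. Its forecast uses only training labels and has mean squared error $\lesssim BN^{-2/3}\log N$. Do this for every $\mathbf y$ and minimize the resulting estimate of the expected loss. The regret is at most the sum of the $2^m$ absolute estimation errors. □

### Two lemmas for the lower bounds

The first is a form of Assouad's lemma.

**Lemma 4** *Let $\mathbf X$ be uniform on $M$ instances. For $\sigma\in\{\pm\}^M$, let the label distribution at $\mathbf x$ be $P_{\mathbf x}^{\sigma_{\mathbf x}}$. Suppose that, at every $\mathbf x$, we have $\mathrm{KL}(P_{\mathbf x}^+\|P_{\mathbf x}^-)\le M/n$ and the regrets of any prediction under these two laws sum to at least $\delta$. Then every learner has expected regret at least $\delta/7$ for some $\sigma$.*

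*Proof* If two sign vectors differ only at $\mathbf x$, their sample distributions have divergence at most $1$, and so total variation at most $2^{-1/2}$. Their expected regrets at $\mathbf x$ therefore sum to at least $\delta(1-2^{-1/2})\ge2\delta/7$. Average over $\mathbf x$ and $\sigma$. □

We will combine it with the inequality
$$\mathrm{KL}\bigl(\mathrm{Ber}(\tfrac{1+\gamma}2)\,\big\|\,\mathrm{Ber}(\tfrac{1-\gamma}2)\bigr)=\gamma\log\tfrac{1+\gamma}{1-\gamma}\le4\gamma^2\qquad(0\le\gamma\le\tfrac12).\tag{6}$$

**Lemma 5** *Let $L$ be standard, and let $P^\pm(\mathbf y)=P^0(\mathbf y)\pm\delta(-1)^{|\mathbf y|}$ be distributions on the subsets of $S$. Suppose that both $\emptyset$ and a nonempty $\mathbf a\subseteq S$ are optimal under $P^0$, where $\mathbf a$ is a singleton if $s=s_0$. Then the regrets of any prediction under $P^+$ and $P^-$ sum to at least $\delta$.*

*Proof* Let $D(\mathbf a)=\sum_{\mathbf y\subseteq S}(-1)^{|\mathbf y|}s(\mathbf y,\mathbf a)$. For $s_0$, $s_J$ and $s_F$, respectively, it equals
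$$-1,\qquad-[\![|\mathbf a|=1]\!]\int_0^1(1-t)^{|S|-1}dt,\qquad-2|\mathbf a|\int_0^1t^{|\mathbf a|}(1-t)^{|S|-1}dt.$$
The last two expressions follow by writing each denominator as $1/r=\int_0^1t^{r-1}dt$. In all cases, $D(\mathbf a)\le0$.

Let $v^*$ be the optimal expected similarity under $P^0$. Then $\emptyset$ attains $v^*+\delta$ under $P^+$, and $\mathbf a$ attains $v^*-\delta D(\mathbf a)\ge v^*$ under $P^-$. The two values of any single prediction sum to at most $2v^*$. □

### Proof of Proposition 3

*Part 1.* Put $N=\lfloor m/3\rfloor$ and $K=\lceil\sqrt{n/N}\rceil$. Condition (3) implies $N\ge4$. Hence $K\le2\sqrt{n/N}\le\sqrt n$, and Lemma 3 applies. Fix unused labels at $0$, and let $\mathbf X$ be uniform on $\mathcal Q$.

Let $v\in[2^{-k},1]$ be the best expected similarity of a nonempty prediction when $\mathbf Y$ is a uniform subset of a $k$-set $S$. It is attained by a subset of $S$, which can be taken to be a singleton for $s_0$. Put $\lambda=1/(1+v-2^{-k})\in[\frac12,1]$.

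Replace $\mathbf Z$ by the zero vector with probability $1-\lambda$. By Lemma 2, the resulting model has a global copula, and its marginals do not depend on $\sigma$. At each instance, the label distribution has the form in Lemma 5 with $\delta=\lambda\gamma2^{-k}$. Under $P^0$, the empty prediction has value $1-\lambda+\lambda2^{-k}=\lambda v$, so it ties with the best nonempty prediction.

By (2), (6) and data processing, the divergence at one instance is at most $4\gamma^2=1/K\le NK/n$. Lemma 4 gives
$$R_L(m,n)\ge\frac{\lambda\gamma2^{-k}}7\gtrsim2^{-k}(m/n)^{1/4}.$$

*Part 2.* Use two labels and fix the rest at $0$. Put $\beta=s(\{1,2\},\{1\})\le2/3$, $M=\lceil n^{1/3}\rceil$ and $\tau=1/(32M)$. Let $\mathbf X$ be uniform on $[M]$, and give instance $j$ the marginals
$$p_2=t_j=\frac1{16}+(2j-1)\tau,\qquad p_1=\frac{1-t_j}{2(1-t_j)+\beta t_j}.$$
Then $p_2\in[\frac1{16},\frac18]$ and $p_1\in[\frac13,\frac12]$. Under independence, $\emptyset$ and $\{1\}$ have the same value, which is at least $(1-t_j)/2$. The predictions $\{2\}$ and $\{1,2\}$ have value at most $t_j+(1-t_j)/3\le(1-t_j)/2$. Thus $\emptyset$ and $\{1\}$ are both optimal.

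Let $\alpha=\mathbf 1_{[0,1/3]}-\mathbf 1_{[2/3,1]}$ and $g(t)=\sum_j\sigma_j(\tau-|t-t_j|)_+$. The function $1+\alpha(u_1)g'(u_2)$ is a copula density. At instance $j$, it adds $\sigma_j(\tau/3)(-1)^{|\mathbf y|}$ to the product law.

All four probabilities are at least $1/96$. Bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}\le4\cdot96\,(2\tau/3)^2\le M^{-2}\le M/n.$$
Lemmas 4 and 5 yield regret at least $\tau/21\gtrsim n^{-1/3}$. □

### Proof of Theorem 2

The upper bound is the case $\mathcal F_i=\{p_i\}$, $d=0$ of Theorem 4, which is proved independently below.

For the lower bound, take $G=2$ and $k-1=\lceil2\log_2n\rceil$, so that (3) holds. Put $N=\lfloor m/3\rfloor\ge4$ and $K=\lceil\sqrt n/N\rceil$. Then $K\le2\sqrt n/N\le\sqrt n$, so Lemma 3 applies. Let $\mathbf X$ be uniform on $\mathcal Q$, and assign a secret $\theta_{\mathbf x}\in\{0,1\}^N$ to each instance.

The first $N$ labels are always active and form a uniform vector $\mathbf r$. Given $\mathbf r$, generate $N+(k-1)G\le2N$ further labels by Lemma 3 with
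$$\sigma_{\mathbf x}=(-1)^{\langle\theta_{\mathbf x},\mathbf r\rangle}.$$
Fix unused labels at $0$. Lemma 2 gives a global copula, and all active marginals are $1/2$. Define
$$L(\mathbf y,\mathbf a)=\Bigl(\sum_{i\le N}a_iy_i+\sum_{i>N}y_i\Bigr)\bmod2.$$
By (2) and orthogonality of characters,
$$\mathbb E\bigl[(-1)^{L(\mathbf Y,\mathbf a)}\mid\mathbf x\bigr]=\gamma\,[\![(a_1,\dots,a_N)=\theta_{\mathbf x}]\!].$$
A prediction that misses the secret therefore has regret $\gamma/2$.

Take the secrets independent and uniform, and condition on all but $\theta_{\mathbf x}$. The law of the active labels at $\mathbf x$ has divergence at most $\gamma^2$ from uniform. The laws at other instances do not depend on $\theta_{\mathbf x}$. Hence the mutual information between $\theta_{\mathbf x}$ and the sample is at most $n\gamma^2/(NK)\le N/4$.

By Fano's inequality, the secret is missed with probability at least
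$$1-\frac{N/4+\log2}{N\log2}\ge\frac13.$$
The average regret is at least $\gamma/6\gtrsim(m^2/n)^{1/4}$. □

### Proof of Theorem 3

Let $N=\lfloor m/2\rfloor$ and $M=\lceil2^{N/5}\rceil$. Choose independent uniform words $\mathbf w^1,\dots,\mathbf w^M\in\{0,1\}^N$, which parametrize the model. To draw $\mathbf Z$, choose an index $T$ uniformly and take $\mathbf w^T$ or its complement with equal probability.

An instance is a uniform subset $S\subseteq[N]$. Its label vector is $(S,\mathbf Z\cap S)$, padded with a zero if necessary. Lemma 2 applies, and the marginals do not depend on the words. Let $E$ be the set of label vectors that can occur, and put
$$L(\mathbf y,\mathbf a)=[\![a_1\ne[\![\mathbf y\in E]\!]]\!].$$
The Bayes risk is zero. A risk minimizer under $\hat{\mathbf P}$ predicts $a_1=0$, and so has loss one, unless $\hat{\mathbf P}(E\mid S)\ge1/2$.

By compatibility, a draw from $\hat{\mathbf P}(\cdot\mid S)$ has the form $(S,\mathbf z)$. Condition on all instances, and on the indices $T_j$ and complement bits used in the sample. The indices are distinct except with probability at most $n^2/M$. When they are distinct, the bits of $\mathbf w^{T_j}$ outside $S_j$, and all unsampled words, are uniform and independent of $\mathbf z$.

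Thus $\mathbf z$ agrees on $S$ with $\mathbf w^{T_j}$ or its complement with probability at most $2^{1-|S\setminus S_j|}$. For an unsampled word, the bound is $2^{1-|S|}$. Averaging over the instances gives
$$\mathbb E\,\hat{\mathbf P}(E\mid S)\le\frac{n^2}M+2n(7/8)^N+2M(3/4)^N=o(1).$$
Fix words for which this bound holds, and apply Markov's inequality. □

### Proof of Theorem 4

*Upper bound.* Given scores $f_i\in\mathcal F_i$ and vectors $\mathbf v^1,\dots,\mathbf v^K\in\mathbb R^m$, form the label vectors $\mathbf y^l(\mathbf x)=([\![v_i^l\le f_i(\mathbf x)]\!])_i$. Predict a minimizer of $\sum_lL(\mathbf y^l(\mathbf x),\mathbf a)$, using a fixed tie-breaking rule. Let $\mathcal H_K$ be the class of these classifiers. The learner minimizes empirical risk over $\mathcal H_K$.

If the scores are the true ones and the $\mathbf v^l$ are independent copies of $\mathbf V$, then the $\mathbf y^l(\mathbf x)$ are independent draws from $\mathbf P(\cdot\mid\mathbf x)$. For any loss, Hoeffding's inequality over the $2^m$ predictions gives expected regret $\lesssim\sqrt{m/K}$. For a standard loss, Lemma 1 gives at most $\sqrt{2/K}$. Hence some member of $\mathcal H_K$ has regret $\lesssim\sqrt{\Lambda/K}$.

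By Sauer's lemma, $\mathcal F_i$ induces at most $(n^2+1)^d$ weak orders on $n$ instances. Given the order, each threshold selects one of at most $n+1$ sets. So $\mathcal H_K$ has at most $(n+1)^{m(2d+K)}$ restrictions to the sample. The learner's expected regret is therefore
$$\lesssim\sqrt{\frac\Lambda K}+\sqrt{\frac{m(d+K)\log n}n}.$$
We may assume $m\log n\le n$, since otherwise the claim is trivial. Taking $K=\lceil\sqrt{\Lambda n/(m\log n)}\rceil$ gives the bound.

*Lower bound.* Represent an instance with active set $S$ of size $k$ by the $2k+1$ coefficients of the polynomial $-\prod_{r\in S}(t-r)^2$. Its value at $t=i$ is a linear score, which is $0$ for $i\in S$ and at most $-1$ otherwise. With $V_i=1-Z_i$, this realizes the construction of Proposition 3(1). For $k=\lceil4b\rceil+1$ we have $2k+1\le d$, and we obtain the term $c_b(m/n)^{1/4}$ as in Theorem 1.

For the other term, take $M=m(d-3)$ equally likely instances $(r,j)\in[m]\times[d-3]$. Represent each by the three coefficients of $-(t-r)^2$, followed by the $j$-th unit vector. For any signs $\sigma_{i,j}$, the scores
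$$f_i(r,j)=-(i-r)^2+\sigma_{i,j}/4$$
are linear. Put $\gamma=\frac12\sqrt{M/n}$, and let $V_i$ take the values $-\frac12,0,1$ with probabilities $\frac{1-\gamma}2,\gamma,\frac{1-\gamma}2$.

At $(r,j)$, only label $r$ can be relevant, and its probability is $(1+\gamma\sigma_{r,j})/2$. Lemma 5 applies with $\delta=\gamma/2$. By (6) and Lemma 4, the regret is $\gtrsim\sqrt{md/n}$. The larger of the two lower bounds is at least half their sum. □
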